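# THE BEST STEP SIZES GIVE THE LIN–SAIGAL INFEASIBLE START METHOD ITERATION EXPONENT 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how far the $O(n\log\frac1\epsilon)$ iteration bound of the Lin–Saigal predictor corrector method for semidefinite programming can be improved by a better choice of step sizes. We keep its directions, fixed parameters, stopping test and assumption on the starting point, and allow any steps that preserve its invariants. An explicit step size rule needs only $O(n^{3/4}\log\frac1\epsilon)$ iterations. Conversely, for every large $n$ we construct a strictly feasible linear program with two equality constraints on which every choice of steps needs $\Omega(n^{3/4}\log\frac1\epsilon)$ iterations, for $\exp(-cn^{1/4})\le\epsilon\le n^{-3/2}$. Thus a path following method in a narrow neighborhood can be forced to spend polynomially more than $\sqrt n$ iterations on each digit. The lower bound persists when the corrector is replaced by exact centering. The solutions of the example lie outside the region searched, and the exponent comes from the Frobenius norm in the test that detects this.

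**Key words:** Semidefinite programming, Linear programming, Infeasible start, Predictor corrector method, Step size, Lower bound.

**Abbreviated title:** Iteration exponent 3/4

# 1 Introduction

We study the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_i y_iA_i+S=C,\quad S\succeq0.\tag{2}$$

The matrices are symmetric of order $n$, the $A_i$ are linearly independent, and $A\bullet B=\operatorname{tr}(A^TB)$.

Lin and Saigal [5] solve this pair from the starting point $X_1=S_1=\rho I$. They do not assume feasibility. Their analysis [5, Proposition 8] asks only that the linear equations have symmetric solutions of moderate size:

$$A_i\bullet U=b_i,\qquad \sum_iv_iA_i+W=C,\qquad -\rho I\preceq U,W\preceq\rho I.\tag{3}$$

At iteration $k$ the residuals are $\theta_k$ times the initial ones, and the method continues as long as

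$$\theta_k\rho\,(\|X_k\|_F+\|S_k\|_F)\le3\,X_k\bullet S_k.\tag{4}$$

Failure of (4) proves that no optimal pair with zero duality gap satisfies $X,S\preceq\rho I$. With a fixed step of order $1/n$, after $O(n\log\frac1\epsilon)$ iterations either (4) fails or the gap and the residuals have been multiplied by at most $\epsilon$. The authors regard this step as impractical, and their code searches for a longer one. We ask how much such a search can gain in the worst case.

The answer is a factor $n^{1/4}$. For fixed parameters, and steps that preserve the invariants of [5], the best worst case count is

$$\Theta\left(n^{3/4}\log\tfrac1\epsilon\right)\qquad\text{for }\exp(-cn^{1/4})\le\epsilon\le n^{-3/2}.$$

The upper bound holds for every $\epsilon\le\frac12$.

Two features of [5] combine to produce this exponent. First, the residuals decrease like a higher power of the gap, and the cost of doing so depends on the number $R$ in

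$$\theta_k\rho\,(\operatorname{tr}X_k+\operatorname{tr}S_k)\le R\,X_k\bullet S_k.\tag{5}$$

Our upper and lower bounds both take the form $\sqrt{nR}\log\frac1\epsilon$. Second, the test (4) allows $R$ to be of order $\sqrt n$. Our example holds the iterates at this size without triggering the test.

The bound $O(n\log\frac1\epsilon)$ goes back to Mizuno [6] for linear programming, and is also that of Potra and Sheng [10] and Roos [12]. Gu and Roos [3] showed that the quantity which limits the step in [12] can be as large as its analysis allows. That concerns the worst point of the trajectory, and does not bound the total number of adaptive steps. Self-dual embeddings [4, 16] attain $O(\sqrt n\log\frac1\epsilon)$ by following a different trajectory. A recent method that uses such an embedding and, like [5], one factorization per iteration is given in [15].

For feasible methods, Todd and Ye [14] proved a lower bound of order $n^{1/3}$. Deza, Nematollahi and Terlaky [2] used repeated constraints to push the central path toward the boundary, and Mut and Terlaky [8] brought this construction to exponents arbitrarily close to $1/2$. The exponential bound of Allamigeon et al. [1] requires $\log\frac1\epsilon$ to be exponential as well. These examples cannot exceed order $\sqrt n$ iterations per digit for short step path following. We know of no earlier lower bound above that order which holds for every step size rule of a polynomial narrow neighborhood method.

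Our example borrows repeated constraints from [2] and the discretization of a plane convex curve from Powell [11]. Our step rule moves a constant distance in the local metric, in the spirit of Nesterov and Todd [9]. Its analysis uses the orthogonality relation between two iterates, a standard tool; see [13] for a recent use on the feasible path.

Section 2 describes the method and the steps allowed, and section 3 collects basic results. Section 4 analyzes the new step size and section 5 analyzes the example. The main theorems are proved in section 6, and section 7 concludes.

# 2 The Method

Dividing $b$, $C$ and the iterates by $\rho$, we take $\rho=1$ from now on. Fix $\lambda\ge1$, $0<\sigma<1$ and $0<\beta<1$. With $t=X\bullet S/n$, the neighborhood is

$$\mathcal N=\{(X,S):X,S\succ0,\ t\le1,\ \|S^{1/2}XS^{1/2}-tI\|_F\le\beta t\}.\tag{6}$$

We write $B_s=\frac12(B+B^T)$. Within one iteration we drop the index $k$ and mark the next iterate by $+$.

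**Step 0** Set $X_1=S_1=I$, $y^1=0$ and $\theta_1=t_1=1$.

**Step 1** Predictor Step: Solve

$$\begin{aligned}A_i\bullet\Delta X&=-\lambda(A_i\bullet X-b_i),\\ \textstyle\sum_i\Delta y_iA_i+\Delta S&=-\lambda(\textstyle\sum_iy_iA_i+S-C),\\ \Delta X\,S+X\Delta S&=\sigma tI-XS.\end{aligned}\tag{7}$$

Choose $\alpha$. Set $(\bar X,\bar y,\bar S)=(X,y,S)+\alpha((\Delta X)_s,\Delta y,\Delta S)$, $\bar t=\bar X\bullet\bar S/n$ and $\theta_+=(1-\alpha\lambda)\theta$.

**Step 2** Corrector Step: Solve

$$A_i\bullet\Delta\bar X=0,\qquad \sum_i\Delta\bar y_iA_i+\Delta\bar S=0,\qquad \Delta\bar X\,S+X\Delta\bar S=\bar tI-\bar X\bar S.\tag{8}$$

Set $(X_+,y^+,S_+)=(\bar X,\bar y,\bar S)+((\Delta\bar X)_s,\Delta\bar y,\Delta\bar S)$.

**Step 3** Stop if $t_+\le\epsilon$ or the new iterate violates (4). Otherwise return to Step 1.

We call a step *acceptable* if

$$0<\alpha\lambda<1,\qquad \bar t\ge0,\qquad (X_+,S_+)\in\mathcal N,\qquad t_+/\theta_+\ge t/\theta.\tag{9}$$

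These are properties that [5] establishes for its fixed step. The last gives $\theta_k\le t_k$, on which the validity of the test (4) rests. The predicted point may leave the neighborhood, and even the cone.

The steps just described will be called *ordinary*. The lower bound is proved on diagonal data, and it also allows *recentered* steps. In a recentered step $\bar X,\bar S\succeq0$, and Step 2 is replaced by any procedure that returns a diagonal point with the same residuals and with $t_+=\bar t$. Examples are exact centering and any number of Newton correctors with fresh factorizations. Acceptability again means (9).

# 3 Basic Results

We write $f\lesssim g$ for $f\le c'g$, and $f\asymp g$ for $f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $\lambda,\sigma,\beta$.

**Lemma 1** *The residuals of the predicted and corrected points are $\theta_+$ times the initial residuals. If $(\hat X,\hat S)$ is either of these points in an ordinary step, then*

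$$\hat X\bullet S+X\bullet\hat S=nt\,(2-\alpha(1-\sigma)),\tag{10}$$

$$(\hat X-X)\bullet(\hat S-S)=\hat X\bullet\hat S-nt\,(1-\alpha(1-\sigma)).\tag{11}$$

**Proof:** The first assertion follows by induction from (7) and (8). The last equations of these systems have traces $-(1-\sigma)nt$ and $0$, which gives (10). Expanding the product gives (11). ∎

The next lemma is Monteiro's [7, Lemma 3.3].

**Lemma 2** *If $B$ is similar to a symmetric matrix $A$, then $\|A\|_F\le\|B_s\|_F$.*

**Proof:** $\|A\|_F^2=\operatorname{tr}(B^2)=\|B_s\|_F^2-\|B-B_s\|_F^2$. ∎

On diagonal data the unique solutions of (7) and (8) are diagonal, and we use lower case letters for the diagonals. Let $(\hat x,\hat s)$ denote the new iterate of an ordinary step, or the predicted point of a recentered step. In both cases (10) and (11) hold.

**Lemma 3** *Consider an acceptable step on diagonal data, and let $a_j=\alpha\Delta s_j/s_j$. Then $\hat x,\hat s\ge0$, $\hat x^T\hat s=nt_+$, $\hat x_j\hat s_j\lesssim t$, and*

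$$1+\frac{\hat x_j}{x_j}+\frac{\hat s_j}{s_j}\asymp1+a_j^2.\tag{12}$$

*For a recentered step, $|a_j|\lesssim1$ for all $j$.*

**Proof:** The first two assertions hold by definition. We have $(1-\beta)t\le x_js_j\le2t$, so $g_j=\sigma t/(x_js_j)-1$ is bounded. By (7),

$$\bar x_j=x_j(1+\alpha g_j-a_j),\qquad \bar s_j=s_j(1+a_j).$$

Hence $\bar x_j\bar s_j\le x_js_j(1+\alpha g_j/2)^2\lesssim t$, and $0\le\bar t\lesssim t$. In a recentered step both factors are nonnegative, so $|a_j|\lesssim1$ and the lemma follows.

In an ordinary step, (8) gives

$$\frac{\hat x_j}{x_j}+\frac{\hat s_j}{s_j}=1+\frac{\bar t}{x_js_j}+a_j^2-\alpha g_ja_j,$$

which implies (12). Also $\hat x_js_j+x_j\hat s_j\ge2(1-\beta)\sqrt{tt_+}$. Summing and using (10) gives $t_+\lesssim t$, so $\hat x_j\hat s_j\le2t_+\lesssim t$. ∎

# 4 Analysis of an Adaptive Step Size

In this section we assume (3) and take ordinary steps with

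$$\alpha=\eta/\omega,\qquad \omega^2=n+\|S^{-1/2}\Delta S\,S^{-1/2}\|_F^2,$$

where $\eta$ is a small constant. Put $P_X=I-U$ and $P_S=I-W$, so that $0\preceq P_X,P_S\preceq2I$. Define

$$V=I+E=t^{-1}S^{1/2}XS^{1/2},\qquad Y=t^{-1}S^{1/2}\Delta X\,S^{1/2},\qquad Z=S^{-1/2}\Delta S\,S^{-1/2},$$

and define $\bar Y,\bar Z$ from the corrector directions in the same way. With $\Pi=(V+\alpha Y_s)(I+\alpha Z)$, the systems (7) and (8) give

$$Y+VZ=\sigma I-V,\qquad \bar Y+V\bar Z=(\bar t/t)I-\Pi,\qquad \bar Y\bullet\bar Z=0.\tag{13}$$

**Lemma 4** *Let $\|E\|_F\le\frac18$ and let (4) hold. Then $\|Y\|_F\lesssim\omega$, $-Y\bullet Z\ge\frac34\omega^2-9n$, and $\omega\lesssim n$.*

**Proof:** Since $\|\sigma I-V\|_F\le2\sqrt n$, (13) gives the first bound, and also

$$-Y\bullet Z\ge\tfrac78\|Z\|_F^2-2\sqrt n\|Z\|_F\ge\tfrac34\|Z\|_F^2-8n.$$

This gives the second bound.

The third is essentially Proposition 8 of [5]. By Lemma 1, $\Delta X+\lambda\theta P_X$ is orthogonal to every $A_i$, and $\Delta S+\lambda\theta P_S$ lies in their span. Thus $(Y+Y_0)\bullet(Z+Z_0)=0$, where

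$$0\preceq Y_0=\frac{\lambda\theta}tS^{1/2}P_XS^{1/2}\preceq\frac{2\lambda\theta}tS,\qquad 0\preceq Z_0=\lambda\theta S^{-1/2}P_SS^{-1/2}\preceq\frac{3\lambda\theta}tX.$$

By (4), both matrices have Frobenius norm $O(n)$. Hence $\omega^2\lesssim n\omega+n^2$. ∎

**Proposition 5** *Let $\eta$ be sufficiently small. Suppose that $\|E\|_F\le\eta^2$, $t\le1$ and (4) holds. Then the step is acceptable, $\|E_+\|_F\le\eta^2$, and $D=-(X_+-X)\bullet(S_+-S)$ and $t_+$ satisfy*

$$\frac Dt\ge\frac{\eta^2}2-9n\alpha^2,\qquad 1-\alpha\le\frac{t_+}t\le1-\frac{1-\sigma}2\alpha.\tag{14}$$

**Proof:** The constants in this proof do not depend on $\eta$, and matrix errors are measured in the Frobenius norm. By Lemma 4, $\alpha Y$ and $\alpha Z$ are $O(\eta)$. By (13), $Y-Y_s=\frac12(ZE-EZ)$ and

$$\Pi=(1-\alpha+\alpha\sigma)I+(1-\alpha)E-\alpha(Y-Y_s)+\alpha^2Y_sZ=(1-\alpha+\alpha\sigma)I+O(\eta^2).$$

Since $\bar t/t=\operatorname{tr}\Pi/n$, we get $\bar t>0$ and $(\bar t/t)I-\Pi=O(\eta^2)$. The inner product of the second equation of (13) with $\bar Z$ now gives $\bar Z=O(\eta^2)$, and then $\bar Y=O(\eta^2)$.

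It follows that $D/t=-\alpha^2Y\bullet Z+O(\eta^3)$. Lemma 4 gives the first part of (14). It also gives $|D|/t\lesssim\eta^2=\eta\alpha\omega\lesssim\eta\alpha n$. By (11), $t_+/t=1-\alpha(1-\sigma)+O(\eta\alpha)$, which proves the second part.

The scaled new iterates $\tilde X=V+\alpha Y_s+\bar Y_s$ and $\tilde S=I+\alpha Z+\bar Z$ are $I+O(\eta)$, so they are positive definite. By (13),

$$\tilde X\tilde S-(\bar t/t)I=-(\bar Y-\bar Y_s)+O(\eta^3).$$

The first term on the right is skew symmetric, so Lemma 2 gives

$$\|S_+^{1/2}X_+S_+^{1/2}-\bar tI\|_F\lesssim\eta^3t.$$

Replacing $\bar t$ by the mean eigenvalue $t_+$ can only decrease this norm. Hence $\|E_+\|_F\le\eta^2\le\beta$ for small $\eta$. Taking also $\eta\lambda\le\frac12$, we obtain (9). ∎

We fix such an $\eta$. Lemma 4 guarantees only steps of order $1/n$. The next result shows that very short steps cannot be frequent.

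**Proposition 6** *Let $R\ge1$ and $\epsilon\le\frac12$. If iterates $1,\dots,K+1$ satisfy (4) and (5), and $t_{K+1}>\epsilon$, then $K\lesssim\sqrt{nR}\log\frac1\epsilon$.*

**Proof:** Since $E_1=0$, Proposition 5 applies to each step by induction. Put $r_k=\theta_k/t_k\le1$ and

$$G_k=P_S\bullet X_k+P_X\bullet S_k+(1-\theta_k)P_X\bullet P_S.$$

By (5), $0\le r_kG_k\le6nR$. Also $r_k\le(1+2\lambda\alpha_k)r_{k+1}$. With $\tau=\alpha_k\lambda\theta_k$, Lemma 1 gives

$$(X_{k+1}-X_k+\tau P_X)\bullet(S_{k+1}-S_k+\tau P_S)=0,$$

that is, $D_k=\tau(G_{k+1}-G_k)$. Substituting in (14) and dividing by $\alpha_k$,

$$\frac{\eta^2}{2\alpha_k}\le9n\alpha_k+\lambda r_k(G_{k+1}-G_k)\le\lambda(r_{k+1}G_{k+1}-r_kG_k)+O(nR\alpha_k).$$

Summing over $k\le K$ gives $\sum1/\alpha_k\lesssim nR(1+\sum\alpha_k)$. By (14), $\sum\alpha_k\lesssim\log\frac1\epsilon$. The result follows from $K^2\le(\sum\alpha_k)(\sum1/\alpha_k)$. ∎

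# 5 An Example

## 5.1 The Problem

In this section steps may be ordinary or recentered. Step $k$ may also use its own parameters $\lambda_k\in[1,\lambda]$ and $\sigma_k\in[\sigma_0,\sigma]$, where $0<\sigma_0\le\sigma$ is fixed. Constants may depend on $\sigma_0$. Lemmas 1 and 3 hold uniformly, with the parameters of the step. Put

$$\kappa=\frac{1-\sigma}\lambda\in(0,1),\qquad \kappa_k=\frac{1-\sigma_k}{\lambda_k}\ge\kappa,\qquad \bar\theta=\frac{\sigma_0}{1000\lambda}.$$

Let $\gamma>0$ be a small constant, to be fixed in section 6. For $\gamma^{-4}\le R\le\gamma^4n$, define

$$h=\frac1{\sqrt{nR}},\qquad \nu=\frac1{\gamma^2R},\qquad q(p)=\sqrt{p^\kappa+\nu^2}-\nu.$$

Write $n=M+2N$ with integers $M,N$ and $\gamma n/2\le M\le\gamma n$. The numbers $p_1,\dots,p_n$ consist of the *grid points* $p_j=e^{-jh}$ for $j\le M$, then $N$ copies of $\frac12$ and $N$ copies of $1$. The data are

$$A_1=I,\qquad A_2=\operatorname{diag}(p_j),\qquad b=(N/2,\ Np_M),\qquad C=-\operatorname{diag}(q(p_j)).\tag{15}$$

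Note that $\nu\le1$, $h\le\gamma$, $nh=\sqrt{n/R}\ge\gamma^{-2}$ and $p_M\le e^{-1/(2\gamma)}$.

The primal is strictly feasible because $p_M<b_2/b_1<1$, and the dual because $A_1=I$. Condition (3) holds with $W=C$ and $U=\operatorname{diag}(u)$, where $u_j$ is $0$ on the grid, $1-2p_M$ on the copies of $\frac12$, and $2p_M-\frac12$ on the copies of $1$.

We say that $(x,s)$ has *level* $\theta$ if its residuals are $\theta$ times the initial ones. Then, for some $\xi$ and $\zeta$,

$$s_j=s(p_j),\qquad s(p)=\xi+\zeta p-(1-\theta)q(p).\tag{16}$$

Moreover $m_0=\sum x_j=(1-\theta)b_1+\theta n$ and $m_1=\sum p_jx_j=(1-\theta)b_2+\theta\sum p_j$. For small $\gamma$ we have $N\ge0.4n$ and $0.6n\le\sum p_j\le0.8n$, so

$$n/5\le m_0\le n,\qquad \theta n/2\le m_1\le(\theta+p_M)n,\qquad m_1\le0.8\,m_0.\tag{17}$$

We regard $x_j$ as a mass placed at $p_j$, and $s(p)$ as the height of a line above a concave curve. The mass concentrates in a short interval where the line almost touches the curve. This interval must move toward zero with $\theta$, and we will show that one iteration can move it only by a constant multiple of its width.

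## 5.2 Location of the Iterates

In the rest of this section $H\ge1$ is arbitrary. Constants may depend on $H$, but **not on $\gamma$, $R$ or $n$**. Each statement holds once $\gamma$ is small enough in terms of $H$ and the parameters of the method.

**Lemma 7**

1. *For $p>0$, $\frac\kappa2\le\frac{pq'}q\le\kappa$ and $1-\kappa\le-\frac{pq''}{q'}\le1-\frac\kappa2$.*
2. *For $0<p\le1$, $p^\kappa/3\le q(p)\le\min\{1,p^\kappa/\nu\}$. If $p^\kappa\le\nu^2$, then $q(p)\ge p^\kappa/(3\nu)$.*
3. *For $p,\pi>0$,*
$$B(p,\pi):=q(\pi)+q'(\pi)(p-\pi)-q(p)\asymp q(\pi)\frac{(p-\pi)^2}{\pi(p+\pi)}.$$

**Proof:** With $f=\sqrt{p^\kappa+\nu^2}$ we have

$$q=\frac{p^\kappa}{f+\nu},\qquad pq'=\frac{\kappa p^\kappa}{2f},\qquad -\frac{pq''}{q'}=1-\kappa+\frac{\kappa p^\kappa}{2f^2}.$$

These give parts 1 and 2. For part 3, write

$$B(p,\pi)=\pi q'(\pi)\int_1^{p/\pi}\left(1-\frac{q'(\pi r)}{q'(\pi)}\right)dr.$$

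By part 1 the quotient lies between $r^{\kappa-1}$ and $r^{\kappa/2-1}$. For fixed $0<a<1$, the ratio of $\int_1^z(1-r^{a-1})dr$ to $(z-1)^2/(z+1)$ extends to a positive continuous function on $[0,\infty]$. ∎

**Lemma 8** *An iterate with $\theta\ge4p_M$ satisfies $s_j\le35(t+q(\theta))/\theta$ for all $j$, and $\zeta\le70(t+q(\theta))/\theta$.*

**Proof:** Let $F(p)=\xi+\zeta p$. Since $F(p_j)\ge s_j>0$, it is positive on $[p_M,1]$. By (17), $\bar p=m_1/m_0$ lies between $\theta/2$ and $\min\{0.8,7\theta\}$. From $x^Ts=nt$ and the concavity of $q$,

$$F(\bar p)\le5t+q(\bar p)\le5t+7q(\theta).$$

Now $\bar p$ is a convex combination of $p_M$ and $1$ with both weights at least $\theta/5$. Thus $F\le35(t+q(\theta))/\theta$ at both ends of $[p_M,1]$, and hence throughout. Finally, $\zeta\le2F(1)$. ∎

**Lemma 9** *Let $(x,s)\ge0$ have level $\theta$, with $x_js_j\le T$ for all $j$. If $\max\{\theta,p_M\}\le r\le\frac1{100}$ and $s'(80r)\le0$, then $q(r)\lesssim\gamma T$.*

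**Proof:** Since $m_1\le2rn$, the indices with $p_j\le20r$ carry mass at least $n/10$. They are all grid indices, so one of them has $x_j\ge1/(10\gamma)$, and hence $s_j\le10\gamma T$. Take a grid point $p_i\in[40r,80r]$. By convexity $s'(p_i)\le0$, so

$$s_j=s_i+s'(p_i)(p_j-p_i)+(1-\theta)B(p_j,p_i)\gtrsim q(r).\qquad∎$$

**Lemma 10** *If an iterate has $p_M\le H\gamma\theta$ and $t\le Hq(\theta)$, then every acceptable step from it has $\theta_+\asymp\theta$ and $t_+\asymp t$.*

**Proof:** By (10), $x^T\hat s\le2nt$. Keeping only the $N$ copies of $1$ in this sum gives $\hat s(1)\lesssim s(1)$. Since $\hat s(p_M)\ge0$ and $q(\theta)/\theta\ge\frac13$, Lemmas 7 and 8 show that the slope of $\hat s$ in (16) satisfies

$$\hat\zeta\le2(\hat s(1)+1)\lesssim q(\theta)/\theta\asymp q'(\theta).$$

For $c_0\le\frac1{100}$ we have $q'(80c_0\theta)\ge(80c_0)^{\kappa-1}q'(\theta)$. Choose the constant $c_0$ so small that this is at least $2\hat\zeta$.

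Suppose $\theta_+\le c_0\theta$. Then Lemma 9 applies to $(\hat x,\hat s)$ with $r=c_0\theta$ and, by Lemma 3, with $T\lesssim t$. It gives $q(\theta)\lesssim\gamma t\le\gamma Hq(\theta)$, which is false for small $\gamma$. Thus $\theta_+>c_0\theta$. Now (9) gives $t_+\ge c_0t$, and Lemma 3 gives $t_+\lesssim t$. ∎

We call an iterate *$H$-regular* if

$$\frac{p_M}{H\gamma}\le\theta\le\bar\theta\qquad\text{and}\qquad\frac1{H\gamma R}\le\frac t{q(\theta)}\le H.$$

For such an iterate put $Q=q(\theta)$ and $\ell=t/(nhQ)$. Then $h/(H\gamma)\le\ell\le H\gamma^2$.

**Proposition 11** *At an $H$-regular iterate the function $s(p)$ has a minimizer $\pi\asymp\theta$, with $\pi<80\theta$. With $e_j=|p_j-\pi|/\theta$,*

$$s_j\asymp Q\,\frac{(\ell+e_j)^2}{1+e_j}\quad\text{for all }j,\tag{18}$$

$$\sum_{j=1}^n\frac{(1+e_j)^2}{(\ell+e_j)^2}\lesssim\frac{nQ}t.\tag{19}$$

**Proof:** Lemma 9 with $r=\theta$ and $T=2t$ shows that $s'(80\theta)>0$. Since $q'(0+)=\infty$, there is a unique $\pi<80\theta$ with $s'(\pi)=0$. By Lemma 8, $(1-\theta)q'(\pi)=\zeta\lesssim q'(\theta)$, so $\pi\gtrsim\theta$. With $d=s(\pi)$, Lemma 7 gives

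$$s_j-d\asymp Qe_j^2/(1+e_j).$$

For (18) it remains to prove $d\asymp Q\ell^2$.

Call $j$ *near* if $p_j\in[\pi/2,2\pi]$. This interval lies in $[p_M,\frac14]$, so the near points are grid points with spacing $\asymp h\theta$. All other indices have $e_j\gtrsim1$. In particular,

$$\sum_{j\text{ near}}(z+e_j)^{-2}\lesssim\frac1{hz}\qquad\text{for }z\ge h.$$

Taking $z=\ell$ proves (19), because $1/(h\ell)=nQ/t\ge n/H$.

Next let $z$ be a small constant multiple of $\ell$. For small $\gamma$ there are $\gtrsim z/h$ indices with $e_j\le z$, and each has $0<s_j\le d+O(Qz^2)$. Since $x_j\asymp t/s_j$ and $m_0\le n$,

$$d+O(Qz^2)\gtrsim\frac{tz}{nh}=Q\ell z.$$

Choosing the multiple small enough gives $d\gtrsim Q\ell^2$.

For the reverse bound, redefine $z$ by $d=Qz^2$, so that $z\ge h$. The copies of $\frac12$ and $1$ carry mass at most $2m_1\le n/20$. The grid points that are not near carry mass $O(Mt/Q)=O(\gamma n)$, which is at most $n/20$. Therefore

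$$\frac n{10}\le\sum_{j\text{ near}}x_j\lesssim\frac tQ\sum_{j\text{ near}}(z+e_j)^{-2}\lesssim\frac{n\ell}z.$$

Thus $z\lesssim\ell$. ∎

## 5.3 Length of a Step

We now bound the step. We must also control the change in $t$, because a drift of $t$ away from $\theta^\kappa$ could trigger the stopping test.

**Proposition 12** *Every acceptable step from an $H$-regular iterate satisfies $\alpha\lesssim\ell$ and*

$$\left|\log\frac{t_+}t-\kappa_k\log\frac{\theta_+}\theta\right|\le2(\theta-\theta_+)+O\!\left(\frac1{nh}\right)\log\frac\theta{\theta_+}.\tag{20}$$

**Proof:** Put $\chi=\alpha\lambda_k\theta/(1-\theta)$, so that $1-\theta_+=(1+\chi)(1-\theta)$. By (16), the functions

$$\bar\varphi=\bar s-(1+\chi)s\qquad\text{and}\qquad\hat\varphi=\hat s-(1+\chi)s$$

are affine in $p$.

*Movement of the minimizer.* By Lemma 10, the new iterate is $H'$-regular for a constant $H'$, and its values of $\theta,t,Q,\ell$ are comparable to the present ones. Let $\pi'$ be its minimizer if the step is ordinary, and let $\pi'=\pi$ if the step is recentered. Put $z=\ell+|\pi-\pi'|/\theta\lesssim1$.

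Take the grid points nearest to $\min\{\pi,\pi'\}e^{-z}$ and $\min\{\pi,\pi'\}e^{-2z}$. Both $h/z$ and $p_M/\theta$ are $O(\gamma)$. Hence the distances of these two points from each other, from $\pi$ and from $\pi'$ are all $\asymp\theta z$. At both points $s_j\asymp Qz^2$.

For an ordinary step, (18) at the new iterate gives $\hat s_j\asymp s_j$ at these points. Then $\hat x_j\asymp x_j$, and (12) gives $|a_j|\lesssim1$. For a recentered step, Lemma 3 gives $|a_j|\lesssim1$ directly. In either case $\bar\varphi$ and $\hat\varphi$ are $O(Qz^2)$ at the two points. Since they are affine,

$$|\bar\varphi(p_j)|+|\hat\varphi(p_j)|\lesssim Qz(z+e_j)\quad\text{for all }j.\tag{21}$$

For a recentered step $z=\ell$. For an ordinary step, let $p_j$ be the grid point nearest to $\pi'$. Then $\ell+e_j\asymp z$, so $s_j\asymp Qz^2$, while $\hat s_j\asymp Q\ell^2$. Since $\bar\varphi(p_j)=s_j(a_j-\chi)$, (21) gives $|a_j|\lesssim1$. By (12),

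$$z^2/\ell^2\asymp\hat x_j/x_j\lesssim1.$$

Thus (21) holds with $\ell$ in place of $z$ in both cases.

*The step size.* Let $J=\sum_j(p_j-\pi)x_j(a_j-\chi)$. By (18), (19) and (21),

$$|J|\lesssim\sum_j\theta e_j\,\frac t{s_j^2}\,Q\ell(\ell+e_j)\lesssim\theta\ell\,\frac tQ\sum_j\frac{(1+e_j)^2}{(\ell+e_j)^2}\lesssim\theta\ell n.$$

On the other hand $x_ja_j=\alpha(x_jg_j-\Delta x_j)$, with $g_j=\sigma_kt/(x_js_j)-1$. The primal equations of (7) therefore give

$$\frac J\alpha=\lambda_k(\pi b_1-b_2)+\sum_j(p_j-\pi)x_j\left[\frac{\sigma_kt}{x_js_j}+\lambda_k-1-\frac{\lambda_k\theta}{1-\theta}\right].$$

The first term is $\gtrsim\theta n$, since $b_2=O(\gamma\theta n)$. The bracket is bounded, and it is nonnegative because $\theta\le\bar\theta$. So only indices with $p_j<\pi$ contribute negatively, and there are at most $M$ of them. By (18), (19) and the Cauchy–Schwarz inequality, their total contribution has size

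$$\lesssim\theta\,\frac tQ\sum_{p_j<\pi}\frac{1+e_j}{\ell+e_j}\lesssim\theta\,\frac tQ\sqrt{\frac{MnQ}t}\lesssim\sqrt\gamma\,\theta n.$$

For small $\gamma$ we obtain $J\gtrsim\alpha\theta n$. Hence $\alpha\lesssim\ell$.

*The gap.* By (11),

$$nt_+-nt(1-\alpha(1-\sigma_k))=\chi(\hat x-x)^Ts+\sum_j(\hat x_j-x_j)\hat\varphi(p_j).$$

By (10), $0\le\hat x^Ts\le2nt$, so the first term has size at most $\chi nt$. Since $\hat\varphi$ is affine, the second term depends only on the changes in $m_0$ and $m_1$, and equals

$$-\alpha\lambda_k\theta\sum_j(1-u_j)\hat\varphi(p_j).$$

By (21) and $e_j\le1/\theta$, this is $O(\alpha nQ\ell)=O(\alpha t/h)$. Therefore

$$\left|\frac{t_+}t-1+\alpha(1-\sigma_k)\right|\le2(\theta-\theta_+)+O\!\left(\frac\alpha{nh}\right).$$

Passing to logarithms adds an error $O(\alpha^2)$. Since $\alpha\lesssim\ell\lesssim1/(nh)$ and $\alpha\le\log(\theta/\theta_+)$, we obtain (20). ∎

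# 6 Main Complexity Theorems

We first state the lower bound without reference to a particular stopping test.

**Theorem 13** *Fix $\lambda\ge1$, $0<\sigma_0\le\sigma<1$ and $0<\beta<1$. There are constants $\gamma,c>0$ with the following property. Let*

$$1/c\le R\le cn\qquad\text{and}\qquad\exp\big(-c\sqrt{n/R}\big)\le\epsilon\le R^{-3}.$$

*On problem (15), take any sequence of acceptable steps, ordinary or recentered. Then the inequalities*

$$t_k>\epsilon,\qquad \theta_k\operatorname{tr}X_k\le nt_k,\qquad \theta_kS_k\preceq\tfrac12Rt_kI\tag{22}$$

*hold*

1. *for all $k\le c\sqrt{nR}\log\frac1\epsilon$, if every step uses $\lambda$ and $\sigma$;*
2. *for all $k\le c\sqrt{nR}$, if the steps use arbitrary $\lambda_k\in[1,\lambda]$ and $\sigma_k\in[\sigma_0,\sigma]$.*

**Proof:** We will take $c\le\gamma^4$, so that section 5 applies. Put $w_k=t_k/q(\theta_k)$ and $z_k=t_k/\theta_k^\kappa$. By Lemma 7,

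$$\max\{t_k,\nu z_k\}\le w_k\le3z_k.$$

The second inequality of (22) always holds, because $m_0\le n$ and $\theta_k\le t_k$. By Lemma 8 the third holds whenever $\theta_k\ge4p_M$ and $w_k\ge1/(\gamma R)$, since $35(1+\gamma R)\le R/2$ for small $\gamma$. In particular, (22) holds while $\theta_k>\bar\theta$.

Let $k_0$ be the first index with $\theta_k\le\bar\theta$. If there is none, we are done. Lemma 10 with $H=3/\bar\theta$ applies to iterate $k_0-1$. It gives a constant $\delta>0$, independent of $\gamma$, with $\delta\le\theta_{k_0}\le t_{k_0}\le1$. Hence $\delta\le z_{k_0}\le1/\delta$.

Call an index $k\ge k_0$ *good* if

$$\theta_k\ge\sqrt{p_M},\qquad w_k\ge\frac1{\gamma R},\qquad z_k\le\frac3\delta.$$

For small $\gamma$, the index $k_0$ is good, and good iterates are $H$-regular with $H=9/\delta$. They also satisfy the last two inequalities of (22). By Proposition 12, a step from a good iterate has $\alpha_k\lesssim w_k/(nh)\lesssim\gamma^2$. It changes each of $\log\theta$, $\log t$ and $\log w$ by $O(\alpha_k)$, and so by at most $\log2$.

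Let $k_1\le\infty$ be the first index after $k_0$ that is not good. Since $\log(1/\sqrt{p_M})\le\gamma nh/2$, summing (20) gives, for $k_0\le k\le k_1$,

$$\left|\log\frac{t_k}{t_{k_0}}-\sum_{i=k_0}^{k-1}\kappa_i\log\frac{\theta_{i+1}}{\theta_i}\right|\le2\bar\theta+O(\gamma)\le1.\tag{23}$$

As $\kappa_i\ge\kappa$, we get $z_k\le3/\delta$ for all these $k$. So if $k_1$ is finite, either $w_{k_1}<1/(\gamma R)$ or $\theta_{k_1}<\sqrt{p_M}$. In the second case

$$t_{k_1}\le\frac3\delta e^{-\kappa\gamma nh/4}\le e^{-\kappa\gamma nh/8}\le\epsilon,$$

provided $\gamma$ is small and $c\le\kappa\gamma/8$. Here we used $\gamma nh\ge1/\gamma$.

We now fix $\gamma\le\delta/3$ small enough for all of the above, and let constants depend on it. We claim that, for good $k$,

$$w_k\le\frac4{\gamma R}\ \text{ or }\ t_k\le R^{-2}\qquad\Longrightarrow\qquad\alpha_k\lesssim h.\tag{24}$$

Since $1/(Rnh)=h$, it suffices to show $w_k\lesssim1/R$ when $t_k\le R^{-2}$. If $\theta_k^\kappa\le\nu^2$, Lemma 7 gives $w_k\le3\nu z_k\lesssim1/R$. Otherwise $q(\theta_k)\ge\nu/3$, and $w_k\le3/(\nu R^2)\le3/R$. This proves (24).

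For part 1 we have $\kappa_i=\kappa$, so (23) also gives $z_k\ge\delta/3\ge\gamma$. Hence $w_k\ge\nu\gamma=1/(\gamma R)$ for $k_0\le k\le k_1$. The iterates therefore remain good, and satisfy (22), until $t_k\le\epsilon$. Before that happens, the iterate following the last one with $t_k>R^{-2}$ has $t>R^{-2}/2$. By (24), each later step lowers $\log t$ by $O(h)$. The number of steps is thus

$$\gtrsim\frac1h\log\frac1{2R^2\epsilon}\gtrsim\sqrt{nR}\,\log\frac1\epsilon.$$

For part 2 put $\mu_k=\min\{\gamma Rw_k,R^3t_k\}$. We have $\mu_{k_0}>4$, and the iterates remain good and satisfy (22) until $\mu_k\le1$. A step can at most halve $\mu$. When $1<\mu_k\le4$, (24) shows that it lowers $\log\mu$ by $O(h)$. Reaching $\mu_k\le1$ therefore takes $\gtrsim1/h$ steps. Decreasing $c$ completes the proof. ∎

We can now answer the question of the introduction.

**Theorem 14** *Fix $\lambda\ge1$, $0<\sigma<1$ and $0<\beta<1$, and consider the method of section 2.*

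1. *On every problem satisfying (3), the steps $\alpha_k=\eta/\omega_k$ are acceptable. For every $\epsilon\le\frac12$ the method then stops within $O(n^{3/4}\log\frac1\epsilon)$ iterations.*
2. *For every large $n$ there is a diagonal problem with $m=2$, satisfying (3) and strictly feasible on both sides, on which every sequence of acceptable ordinary or recentered steps needs*
$$\Omega\left(\min\left\{n,\ n^{3/4}\log\tfrac1\epsilon\right\}\right)$$
*iterations to stop, for every $\epsilon\le n^{-3/2}$.*

*In particular, $3/4$ is the least exponent $a$ for which an acceptable step size rule has the bound $O(n^a\log\frac1\epsilon)$.*

**Proof:** Inequality (4) implies (5) with $R=3\sqrt n$, so part 1 follows from Propositions 5 and 6.

For part 2 apply Theorem 13 with $R=\sqrt n$ and $\sigma_0=\sigma$. An iterate satisfying (22) has $t_k>\epsilon$ and

$$\theta_k(\|X_k\|_F+\|S_k\|_F)\le nt_k+\tfrac12\sqrt n\,Rt_k=\tfrac32X_k\bullet S_k,$$

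so the method does not stop there. This proves the bound for $\epsilon\ge\exp(-cn^{1/4})$. At that value the bound is $\Omega(n)$, and decreasing $\epsilon$ cannot shorten a run. ∎

The same argument shows how the exponent depends on the norm in the test.

**Corollary 15** *Under the assumptions of Theorem 14, fix $1<r\le2$ and replace the Frobenius norm in (4) by the Schatten $r$-norm. For large $n$ and $\exp(-cn^{1/(2r)})\le\epsilon\le n^{-3}$, the best worst case count over acceptable step size rules is $\Theta(n^{1-1/(2r)}\log\frac1\epsilon)$.*

**Proof:** The new inequality implies (4), and implies (5) with $R=3n^{1-1/r}$. It is in turn implied by (22) with $R=n^{1-1/r}$. Apply Proposition 6 and Theorem 13. ∎

# 7 Conclusions and Future Work

We have shown that acceptable step sizes can lower the exponent of $n$ in the bound of Lin and Saigal from $1$ to $3/4$, and no further. The reuse of the predictor's matrix is not the obstacle, since the lower bound allows exact centering. Varying the parameters within fixed ranges $[1,\lambda]$ and $[\sigma_0,\sigma]\subset(0,1)$ does not lower the exponent either: by part 2 of Theorem 13, $\Omega(n^{3/4})$ iterations are still needed for $\epsilon=n^{-3/2}$.

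A different stopping test does help. The proof of Theorem 14 of [5] shows that (5) holds with $R=3$ whenever the region searched contains an optimal pair with zero gap. Proposition 6 therefore gives $O(\sqrt n\log\frac1\epsilon)$ iterations on such problems, and on all problems satisfying (3) if that trace inequality replaces (4). Passing from traces to Frobenius norms costs nothing in the fixed step analysis, but with the best steps it costs a factor $n^{1/4}$.

Our results are asymptotic in $n$, and the constants have not been optimized. We have not determined the exact count for $\epsilon<\exp(-cn^{1/4})$, where the example runs out of grid points and the drift in (20) accumulates. The heuristic variant implemented in section 6 of [5], which takes $\sigma=0$ and does not enforce (9), is also not covered.

# References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry*, 2(2018), 140–178.

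[2] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming*, 113(2008), 1–14.

[3] G. Gu and C. Roos, "Counterexample to a conjecture on an infeasible interior-point method", *SIAM Journal on Optimization*, 20(2010), 1862–1867.

[4] E. de Klerk, C. Roos and T. Terlaky, "Initialization in semidefinite programming via a self-dual skew-symmetric embedding", *Operations Research Letters*, 20(1997), 213–221.

[5] C.-J. Lin and R. Saigal, "An infeasible start predictor corrector method for semi-definite linear programming", Technical Report 95-31, Department of Industrial and Operations Engineering, University of Michigan, December 1995.

[6] S. Mizuno, "Polynomiality of infeasible-interior-point algorithms for linear programming", *Mathematical Programming*, 67(1994), 109–119.

[7] R. D. C. Monteiro, "Primal-dual path-following algorithms for semidefinite programming", *SIAM Journal on Optimization*, 7(1997), 663–678.

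[8] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes", Technical Report, Lehigh University, 2014.

[9] Y. E. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods", *Foundations of Computational Mathematics*, 2(2002), 333–361.

[10] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming", *SIAM Journal on Optimization*, 8(1998), 1007–1028.

[11] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming", *Mathematical Programming*, 62(1993), 153–197.

[12] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization", *SIAM Journal on Optimization*, 16(2006), 1110–1136.

[13] Z. Song and R. Zhang, "Semidefinite programming faster than $n^{3.5}$", arXiv:2612.33657, 2026.

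[14] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, 62(1996), 233–252.

[15] M. Yamashita and Y. Yang, "A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding", arXiv:2609.34275, 2026.

[16] Y. Ye, M. J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm", *Mathematics of Operations Research*, 19(1994), 53–67.
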